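\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Informally Speaking:\\ Likelihood Ratios, Flat Scores, and the Choice of Debt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the informal auction of DeMarzo, Kremer and Skrzypacz (2005), bidders without cash choose their own securities, and the D1 refinement is said to make them all offer debt. Orrillo (2026a) showed that a lemma behind this result needs more than strictly increasing likelihood ratios, recovered the revenue ranking of formal auctions, and left the informal auction open. We show that here the conclusion itself fails. For every $\varepsilon>0$ there is a smooth density with strictly increasing likelihood ratios under which, with probability above $1-\varepsilon$, the winner's equilibrium security can be placed within $\varepsilon$, in mean, of any design of the same price, including equity and call options. This cannot be improved to probability one. For regular models (smooth densities and positive types) we characterize the symmetric pure-strategy D1 equilibria up to null sets. All give the payoffs of debt, and a type can offer another security exactly when its score is constant on a half-line that begins below its face value. Such types form a nowhere dense set, so debt has positive probability. Every regular model is nevertheless a limit of regular models with equilibria in which that probability tends to zero.
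\end{abstract}

\newpage

\begin{flushright}
\begin{minipage}{0.62\textwidth}
\small\itshape
Major est vis instantiae negativae.\\[0.5ex]
\upshape The negative instance has the greater force.\\[0.5ex]
--- Francis Bacon, \emph{Novum Organum} (1620), Book~I, Aphorism~XLVI
\end{minipage}
\end{flushright}
\vspace{2ex}

\section{Introduction}

Models of security design under private information often end with the same prediction: the informed party uses debt \citep{NachmanNoe1994,DeMarzoDuffie1999}. For auctions the prediction is due to \citet{DKS2005}, henceforth DKS. In their \emph{informal auction}, bidders offer whatever securities they like, and the seller accepts the one he believes to be worth most. Their Proposition~5 asserts that there is a unique symmetric equilibrium satisfying D1. When bidders have no cash, it coincides, in payoffs and in strategies, with the equilibrium of the first-price auction restricted to debt.

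The hypothesis on information in DKS is the strict monotone likelihood ratio property (SMLRP). \citet{Orrillo2026a} observed that their Lemma~5, a strict ranking of the slopes of expected payments, uses something stronger: that the \emph{score}, the derivative of the log-density with respect to the type, is strictly increasing in the payoff. He gave a counterexample to the lemma at one type, and proved that the revenue ranking of formal auctions survives under the SMLRP, with a regularity condition in the first-price case. He left open whether the result on informal auctions survives as well. A sequel shows that likelihood ratios suffice for monotonicity in choice, screening and Bayesian games \citep{Orrillo2026b}. One might therefore expect the gap between the two hypotheses to affect only derivatives, and only at negligible sets of types.

We show that it affects which securities are traded, with probability arbitrarily close to one. The results concern symmetric pure-strategy equilibria of \emph{regular} models: models of DKS with the SMLRP, positive types, and the smoothness conditions of Section~\ref{sec:def}.
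\begin{itemize}
\item For any regular distribution of types and any $\varepsilon>0$, there is a $C^\infty$ density under which D1 places almost no restriction on design. On a set that contains the winner's type with probability above $1-\varepsilon$, any securities with the right prices can be approximated within $\varepsilon$, in mean, by the bids of a D1 equilibrium (Theorem~\ref{thm:example} and Corollary~\ref{cor:any}).
\item Payoffs cannot be affected. Every D1 equilibrium gives the payoffs of the first-price auction in debt, and the equilibrium strategies are, up to null sets, the selections from an explicit correspondence (Theorem~\ref{thm:eq}).
\item A type other than the lowest has an alternative to debt if and only if its score is constant on a half-line that begins below the face value of its debt (Theorem~\ref{thm:tail}). This yields the exact condition for the uniqueness claimed by DKS. It also shows that $\varepsilon=0$ is impossible, since such types form a nowhere dense set (Corollary~\ref{cor:exact}).
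\item The failure is dense. Every regular model has arbitrarily small perturbations with an equilibrium in which the winner offers debt with probability below $\varepsilon$ (Theorem~\ref{thm:dense}).
\end{itemize}

The reason is a comparison of orders of magnitude. Suppose that type $v$ replaces its debt by a security of the same price. By strict single crossing, the new bid is strictly more attractive to every lower type $w$, which is the usual argument for debt. But the incentive constraint of $w$ has slack of order $(v-w)^2$. A transversal crossing gives $w$ a gain of order $v-w$ and breaks the constraint; a crossing with zero derivative need not. The SMLRP allows such crossings on a Cantor set of almost full measure.

The closest work is \citet{Orrillo2026a}, from which we take the question and the distinction between likelihood ratios and scores. \citet{Orrillo2026b} asks how exceptional failures of transversality are; our examples show that they can have large probability. The difference between strict single crossing and its differential form was studied by \citet{EdlinShannon1998}. The refinement is that of \citet{BanksSobel1987} and \citet{ChoKreps1987}. Our proof that payoffs are unique adapts the deviation to debt used by DKS and the arguments against pooling of \citet{ChoSobel1990} and \citet{Ramey1996}. It is familiar that design is irrelevant when a project has two outcomes and pays nothing in one of them \citep{Tirole2006}. Our main example borrows that idea, but has full support and strictly increasing likelihood ratios everywhere. \citet{BKT2021} obtain securities other than debt by changing the form of competition, and \citet{AHW2015} study formal auctions under weaker forms of dependence. We keep both the game and the likelihood ratio hypothesis of DKS, and know of no earlier counterexample to their Proposition~5 under that hypothesis.

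The scope of the results should be kept in view. Footnote~4 of DKS treats the SMLRP as equivalent to a positive cross-partial derivative of the log-density. Our examples violate that stronger condition, and under it their conclusion is correct. We use their Lemma~3 on first-price auctions, whose proof does not involve their Lemma~5 \citep{Orrillo2026a}, after checking its hypothesis. The equilibria without debt are necessarily discontinuous in the type. We do not treat cash bids, mixed or asymmetric strategies, or common values.

\section{Definitions}\label{sec:def}

A project requires an investment $X>0$. There are $n\ge2$ bidders with i.i.d.\ types in $I=[v_L,v_H]$, where $v_L>0$. The distribution $F$ of types has a continuous positive density, and $G=F^{n-1}$. Given the type $v$, the payoff $Z$ has a density $k(z|v)>0$ on $[0,\infty)$.

\begin{definition}
Such a model is \emph{regular} if:
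\begin{enumerate}
\item[(A1)] $k$ is $C^2$, and $(1+z)(k+|k_v|+|k_{vv}|)$ is bounded, uniformly in $v$, by an integrable function of $z$;
\item[(A2)] $E[Z|v]-X=v$;
\item[(A3)] (SMLRP) $k(z|v)/k(z|w)$ is strictly increasing in $z$ whenever $w<v$.
\end{enumerate}
\end{definition}

All models below are regular. The \emph{score} is $q(z,v)=k_v(z|v)/k(z|v)$. If $f$ is continuous with at most linear growth, (A1) makes $h(v)=E[f(Z)|v]$ a $C^2$ function with $h'(v)=\Cov(f,q\,|\,v)$. By (A3), $q(\cdot,v)$ is non-decreasing. By (A2), $\Cov(Z,q\,|\,v)=1$, so it is \emph{not constant}. We shall often use that two non-decreasing, non-constant functions of $Z$ have positive covariance.

A function $h$ satisfies \emph{strict single crossing} (SSC) if $h(w)\ge0$ implies $h(v)>0$ for $v>w$. We need one classical fact, in the form of \citet[Theorem~1 and Remark~1]{Orrillo2026a}; see also \citet{Karlin1968}. If $f$ as above is not identically zero, with $f\le0$ on $[0,z_0]$ and $f\ge0$ on $[z_0,\infty)$, then $h$ satisfies SSC. Moreover, at a zero $v$ of $h$,
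\begin{equation}\label{eq:slope}
h'(v)=E\big[f(Z)\big(q(Z,v)-q(z_0,v)\big)\,\big|\,v\big],
\end{equation}
and the integrand is continuous and non-negative.

A \emph{security} is a function $S$ with $0\le S(z)\le z$ such that $S(z)$ and $z-S(z)$ are non-decreasing. Securities are $1$-Lipschitz, and form a compact metrizable space under locally uniform convergence. Write
\[
ES(v)=E[S(Z)|v],\qquad \pi(S,v)=v-ES(v)=E[Z-S(Z)|v]-X
\]
for the expected payment, or \emph{price}, and for the winner's profit. Both have derivatives in $[0,1]$. In fact $\pi_v(S,v)>0$ unless $S(z)\equiv z$, in which case $\pi\equiv-X$. \emph{Debt} with face value $d$ is $D^d(z)=\min\{z,d\}$, and we abbreviate $\pi(D^d,v)$ to $\pi(d,v)$.

In the informal auction each bidder offers a security. After an offer $S$ the seller holds a belief $\mu_S$ about the bidder's type and forms the \emph{appraisal} $r(S)=\int ES\,d\mu_S$. The highest appraisal wins, and ties are broken uniformly. Given a strategy $v\mapsto S_v$ of the rivals, let $W(r)$ be the probability of winning with appraisal $r$.

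\begin{definition}
A \emph{D1 equilibrium} consists of a Borel strategy $v\mapsto S_v$ and beliefs such that:
\begin{enumerate}
\item[(E1)] $S_v$ maximizes $W(r(S))\,\pi(S,v)$, with value $\hat U(v)$, and $\pi(S_v,v)\ge0$;
\item[(E2)] $\mu_{S_V}$ is a conditional distribution of the type $V$ given $S_V$, and, if some type offers $S$, then $\mu_S$ is concentrated on the types that offer it;
\item[(E3)] if no type offers $S$, then $\mu_S$ is concentrated on the minimizers over $v$ of
\[
B(S,v)=\inf\{p>0:\ p\,\pi(S,v)\ge\hat U(v)\},\qquad\inf\emptyset=\infty .
\]
\end{enumerate}
\end{definition}

Condition (E3) is D1 as used by DKS: a deviation is attributed to the types that need the smallest chance of winning to justify it.\footnote{~The requirements $p>0$ and $\pi(S_v,v)\ge0$ matter only for $v_L$, whose payoff is zero. They prevent that type from being associated with a bid on which it would lose money, merely because the bid never wins.}

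\section{Debt and single crossing}

For a security $S$, let $a_S=\sup\{z:S(z)=z\}$ be the level up to which the seller receives the whole payoff.

\begin{lemma}\label{lem:cross}
Let $S$ be a security and $d\ge0$.
\begin{enumerate}
\item[(a)] If $\alpha>\beta\ge0$, then $h=\alpha\,\pi(d,\cdot)-\beta\,\pi(S,\cdot)$ satisfies SSC, and $h(v)=0$ implies $h'(v)>0$.
\item[(b)] If $S\ne D^d$ and $h=ES-ED^d$ vanishes at $v$, then $h<0$ below $v$, $h>0$ above $v$, and $a_S<d$. Moreover, $h'(v)=0$ if and only if $q(\cdot,v)$ is constant on $[a_S,\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Here $f(z)=\alpha\big((z-d)^+-X\big)-\beta\big(z-S(z)-X\big)$. On $[0,d]$ we have $f\le-(\alpha-\beta)X<0$, and on $[d,\infty)$ the slope of $f$ is at least $\alpha-\beta$. So $f$ has exactly one zero $z_0$, and $h$ satisfies SSC. Since $q(\cdot,v)$ is not constant, the integrand in \eqref{eq:slope} is positive on an open set.

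(b) The function $f=S-D^d$ vanishes at $0$, is non-increasing on $[0,d]$ and is non-decreasing on $[d,\infty)$. It has mean zero at $v$ and is not identically zero, so it takes both signs. Hence $a_S<d$, $f=0$ on $[0,a_S]$, $f<0$ on $(a_S,d]$, and $f>0$ on some half-line. Choosing a zero $z_0>d$ gives SSC. By \eqref{eq:slope}, $h'(v)=0$ if and only if $q(z,v)=q(z_0,v)$ wherever $f(z)\ne0$. As $q(\cdot,v)$ is monotone and continuous, this means that it is constant on $[a_S,\infty)$.
\end{proof}

Let $H(d,v)=\Pr(Z>d\,|\,v)=-\pi_d(d,v)$, and put
\[
\Lambda(d,v)=\frac{\pi(d,v)}{H(d,v)}=E[Z-d\,|\,Z>d,\,v]-\frac{X}{H(d,v)} .
\]
The derivative
\[
\Lambda_v(d,v)=\Cov(Z,q\,|\,Z>d,\,v)+X\,\frac{\Cov(\mathbf 1_{\{Z>d\}},q\,|\,v)}{H(d,v)^2}
\]
is continuous and strictly positive: both terms are non-negative, the first equals $1$ at $d=0$, and the second is positive for $d>0$. Consequently $\partial^2_{dv}\log\pi=\Lambda_v/\Lambda^2>0$ wherever $\pi>0$. This is Assumption~C of DKS for debt, which therefore holds in every regular model.

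Under that assumption, Lemma~3 of DKS states that the first-price auction in debt has a unique symmetric equilibrium. The face value $b(v)$ is strictly increasing and differentiable, with
\begin{equation}\label{eq:ode}
G(v)\,b'(v)=G'(v)\,\Lambda(b(v),v)\quad(v>v_L),\qquad \pi(b(v_L),v_L)=0 .
\end{equation}
Let
\[
P(v)=ED^{b(v)}(v),\qquad U(v)=G(v)\big(v-P(v)\big)
\]
be the price and the payoff in that equilibrium. Then $P$ is continuous and strictly increasing, and $b(v)>P(v)\ge P(v_L)=v_L$. Also $G(v)\pi(b(v),w)\le U(w)$ for all $v,w$. For $v>v_L$ we have $U(v)>0$ and, by \eqref{eq:ode}, $U'(v)=G(v)\,\pi_v(b(v),v)$.

\begin{lemma}[Quadratic slack]\label{lem:slack}
For each $v>v_L$ there are constants $0<c<C$ such that
\[
c\,(v-w)^2\ \le\ U(w)-G(v)\,\pi(b(v),w)\ \le\ C\,(v-w)^2\qquad\text{for all }w\in[v_L,v].
\]
\end{lemma}

\begin{proof}
Differentiating $u\mapsto G(u)\pi(b(u),w)$ and using \eqref{eq:ode}, the middle term equals
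\[
\int_w^vG'(u)\,H(b(u),w)\,\big[\Lambda(b(u),u)-\Lambda(b(u),w)\big]\,du .
\]
On $[0,b(v_H)]\times I$, both $H$ and $\Lambda_v$ lie between positive constants. So the integrand lies between two positive multiples of $G'(u)(u-w)$. Finally, $G'$ is bounded on $I$, and is bounded away from zero on $[\frac{v_L+v}2,v]$, which contains $[\frac{w+v}2,v]$.
\end{proof}

\section{The equilibria of the informal auction}

Define
\[
\A(v)=\big\{S:\ ES(v)=P(v)\ \text{ and }\ G(v)\,\pi(S,w)\le U(w)\ \text{ for all }w\in I\big\}.
\]
These are the securities that cost type $v$ as much as its debt and invite no imitation. The set $\A(v)$ contains $D^{b(v)}$, and the correspondence $\A$ has a closed graph.

\begin{theorem}\label{thm:eq}
In a regular model:
\begin{enumerate}
\item[(a)] every Borel strategy with $S_v\in\A(v)$ for all $v$ is part of a D1 equilibrium, in which bids reveal types and the highest type wins;
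\item[(b)] in every D1 equilibrium $\hat U=U$, and almost every type $v$ offers a security in $\A(v)$ that is appraised at $P(v)$ and wins with probability $G(v)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
\emph{Step 1: bids on the path.} The sets $\A(v)$ are disjoint. Indeed, if $S\in\A(w)\cap\A(v)$ with $w<v$, then $G(v)\pi(S,w)\le U(w)=G(w)\pi(S,w)$. Since $\pi(S,w)=w-P(w)\ge0$, this forces $\pi(S,w)=0$ and $w=v_L$. Then $G(v)\pi(S,u)\le U(u)\le G(u)(u-v_L)$ for $u>v_L$. Dividing by $u-v_L$ and letting $u\downarrow v_L$ gives $\pi_v(S,v_L)\le0$, which is impossible.

Let the seller believe $v$ after $S_v$. Then $r(S_v)=P(v)$ and $W(P(v))=G(v)$, while $W=0$ up to $v_L$ and $W=1$ from $P(v_H)$ on. Type $v$ obtains $U(v)$, and by the definition of $\A$ no type gains by imitating another.

\emph{Step 2: beliefs off the path.} Let $S$ be offered by no type. If $\pi(S,v_H)\le0$, nobody gains from $S$, and we choose any minimizer of $B(S,\cdot)$ as the belief. If $\pi(S,v_L)\ge0$, then $B(S,v_L)=0$. With the belief $v_L$ the appraisal is at most $v_L$, and $S$ wins with probability zero.

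In the remaining case $\pi(S,\cdot)$ vanishes at an interior type. Above that type $B(S,\cdot)=U/\pi(S,\cdot)$ is continuous and tends to infinity at the left endpoint; elsewhere it is infinite. Let $\tau>v_L$ be a minimizer, let $\beta$ be the minimum, and let the seller believe $\tau$. Then
\begin{equation}\label{eq:touch}
\beta\,\pi(S,w)\le U(w)\quad\text{for all }w,\qquad\text{with equality at }w=\tau .
\end{equation}

\emph{Step 3: the deviation does not pay.} We claim that $\beta\ge G(\tau)$. The function $h=G(\tau)\pi(b(\tau),\cdot)-\beta\pi(S,\cdot)$ vanishes at $\tau$. By \eqref{eq:touch} and Lemma~\ref{lem:slack}, $h(w)\ge-C(\tau-w)^2$ for $w<\tau$, so $h'(\tau)\le0$. If $\beta<G(\tau)$, this contradicts Lemma~\ref{lem:cross}(a).

It follows that $\pi(S,\tau)=U(\tau)/\beta\le\tau-P(\tau)$, that is, $ES(\tau)\ge P(\tau)$. Let $u\ge\tau$ be the largest type with $P(u)\le ES(\tau)$, so that $S$ wins with probability $G(u)$. Then
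\[
\beta\,\pi(S,\tau)=U(\tau)\ge G(u)\,\pi(b(u),\tau)\ge G(u)\big(\tau-P(u)\big)\ge G(u)\,\pi(S,\tau).
\]
Hence $G(u)\le\beta$, and by \eqref{eq:touch} no type $w$ obtains more than $U(w)$ from $S$.
\end{proof}

\begin{proof}[Proof of (b)]
Write $r_v=r(S_v)$, $Q(v)=W(r_v)$ and $p(v)=ES_v(v)$, and let $\nu$ be the distribution of $r_V$. The function $W$ is non-decreasing, and $W(r)<W(r')$ whenever $r<r'$ and $\nu([r,r'])>0$.

\emph{Step 1: positive payoffs.} We have $Q(w)=0$ only if $\nu((-\infty,r_w])=0$, which holds only for a null set of types. Given $v>v_L$, choose $w<v$ with $Q(w)>0$. Since $\pi(S_w,w)\ge0$, we have $\pi(S_w,v)>0$, and so $\hat U(v)>0$. In particular $p(v)<v$, and there is a unique face value $\delta(v)$ with $ED^{\delta(v)}(v)=p(v)$.

\emph{Step 2: a slightly larger debt.} Fix $v>v_L$ and $d>\delta(v)$ with $\pi(d,v)>0$. Put $\beta=\hat U(v)/\pi(d,v)=B(D^d,v)$, and note that $\beta>Q(v)$. The function $\beta\pi(d,\cdot)-Q(v)\pi(S_v,\cdot)$ vanishes at $v$, so Lemma~\ref{lem:cross}(a) gives
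\begin{equation}\label{eq:lower}
\beta\,\pi(d,w)<Q(v)\,\pi(S_v,w)\le\hat U(w)\qquad\text{for }w<v .
\end{equation}
Thus $B(D^d,w)>\beta$ for $w<v$. Nor does any $w<v$ offer $D^d$. If it did, optimality for $v$ would give $Q(w)\le\beta$, and then $\hat U(w)=Q(w)\pi(d,w)\le\beta\pi(d,w)$, contrary to \eqref{eq:lower}.

So, on or off the path, the belief after $D^d$ is concentrated on $[v,v_H]$, and $r(D^d)\ge ED^d(v)>p(v)$. Every type can make this offer. Letting $d\downarrow\delta(v)$, and writing $W(r+)$ for the right limit, we obtain
\begin{equation}\label{eq:shadow}
\hat U(w)\ \ge\ W(p(v)+)\,\pi(\delta(v),w)\qquad\text{for all }w\in I.
\end{equation}
Taking $w=v$ gives $W(r_v)\ge W(p(v)+)$.

\emph{Step 3: correct appraisals.} If $r_v<p(v)$, the last inequality implies $\nu([r_v,p(v)])=0$. For any distribution $\nu$, the points $r$ such that $\nu([r,r+\eta])=0$ for some $\eta>0$ form a $\nu$-null set. Hence $r_v\ge p(v)$ almost everywhere. By (E2), $E[r_V]=E[p(V)]$, so $r_v=p(v)$ on a set $I_0\subset(v_L,v_H]$ of full measure.

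On $I_0$ we have $W(r_v)\ge W(r_v+)$, which cannot hold at an atom of $\nu$. So $\nu$ has no atoms, $W(r)=\nu((-\infty,r])^{n-1}$ is continuous, and $Q(V)$ has the same distribution as $G(V)$.

\emph{Step 4: efficiency.} For $v\in I_0$, \eqref{eq:shadow} now reads
\begin{equation}\label{eq:ic}
\hat U(w)\ge Q(v)\,\pi(\delta(v),w)\quad\text{for all }w,\qquad\text{with equality at }w=v.
\end{equation}
Suppose that $w<v$ are in $I_0$ and $Q(w)>Q(v)$. Then $Q(w)\pi(\delta(w),\cdot)-Q(v)\pi(\delta(v),\cdot)$ is non-negative at $w$ and non-positive at $v$, contrary to Lemma~\ref{lem:cross}(a). So $Q$ is non-decreasing on $I_0$, and by Step~3 it equals $G$ there.

\emph{Step 5: identification.} As a supremum of $1$-Lipschitz functions, $\hat U$ is continuous. On the dense set $I_0$, $\delta$ is bounded and solves $G(v)\pi(\delta(v),v)=\hat U(v)$. Since $\pi$ is continuous and strictly decreasing in the face value, $\delta|_{I_0}$ has a continuous extension $\delta^*$ to $(v_L,v_H]$. This extension satisfies \eqref{eq:ic} with $G$ in place of $Q$.

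For $v_L<w<v$ we then have $G(v)\pi(\delta^*(v),w)\le G(w)\pi(\delta^*(w),w)$, with a positive right side, so $\delta^*(v)>\delta^*(w)$. Extend $\delta^*$ to $v_L$ by its limit. In the first-price auction in debt, against $\delta^*$, no type gains from a bid in the range of $\delta^*$. Lower bids never win, and higher bids are worse than $\delta^*(v_H)$. So $\delta^*$ is a symmetric equilibrium, and $\delta^*=b$.

Hence $\hat U=U$, and on $I_0$ we have $r_v=p(v)=P(v)$ and $Q=G$. By (E1), $G(v)\pi(S_v,w)\le U(w)$ for all $w$, so $S_v\in\A(v)$ for $v\in I_0$.
\end{proof}

\section{Flat tails}

It remains to decide when $\A(v)$ contains something besides debt. Let
\[
\zeta(v)=\inf\{a\ge0:\ q(\cdot,v)\text{ is constant on }[a,\infty)\},\qquad
\Gamma=\{v>v_L:\ \zeta(v)<b(v)\},
\]
with $\zeta(v)=\infty$ if there is no such $a$. Since $q$ is continuous, $\zeta$ is lower semicontinuous and $\Gamma$ is a Borel set.

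\begin{theorem}\label{thm:tail}
In a regular model, for each $v>v_L$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\A(v)$ contains a security other than $D^{b(v)}$;
\item[(ii)] $v\in\Gamma$.
\end{enumerate}
In that case every $S\in\A(v)$ satisfies $S(z)=z$ on $[0,\zeta(v)]$.
\end{theorem}

\begin{proof}
Write $D=D^{b(v)}$. For $S\ne D$ with $ES(v)=P(v)$, let $h=ES-ED$, so that $\pi(S,\cdot)=\pi(D,\cdot)-h$.

(i)$\Rightarrow$(ii). If $S\in\A(v)$, Lemmas~\ref{lem:cross}(b) and~\ref{lem:slack} give, for $w<v$,
\[
0<-G(v)\,h(w)\le U(w)-G(v)\,\pi(D,w)\le C(v-w)^2 .
\]
Hence $h'(v)=0$, and Lemma~\ref{lem:cross}(b) yields $\zeta(v)\le a_S<b(v)$. This also proves the last assertion.

(ii)$\Rightarrow$(i). Let $S(z)=\min\{z,(1-\lambda)\zeta(v)+\lambda z\}$. Its price at $v$ is below $P(v)$ for $\lambda=0$ and equals $v+X$ for $\lambda=1$, so some $\lambda\in(0,1)$ gives $ES(v)=P(v)$. By Lemma~\ref{lem:cross}(b), $h(v)=h'(v)=0$. Since $h$ is $C^2$, $|h(w)|\le L(v-w)^2$ for some $L>0$. Let $S^t=(1-t)D+tS$, with $0<t<\min\{1,c/L\}$. For $w<v$, Lemma~\ref{lem:slack} gives
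\[
G(v)\,\pi(S^t,w)=G(v)\,\pi(D,w)-t\,G(v)\,h(w)\le U(w)-(c-tL)(v-w)^2<U(w).
\]
For $w>v$ we have $h(w)>0$, so again $G(v)\pi(S^t,w)<U(w)$. Thus $S^t\in\A(v)$.
\end{proof}

\begin{corollary}[The exact condition]\label{cor:exact}
In a regular model:
\begin{enumerate}
\item[(a)] in every D1 equilibrium, almost every type outside $\Gamma$ offers $D^{b(v)}$, and in some D1 equilibrium no type in $\Gamma$ offers debt. Hence the equilibrium strategy is unique up to null sets if and only if $\Gamma$ is null;
\item[(b)] $\Gamma$ is nowhere dense, so in every D1 equilibrium the winner offers debt with positive probability, and $v\mapsto D^{b(v)}$ is the only continuous equilibrium strategy;
\item[(c)] $\Gamma$ is empty if the score is strictly increasing in $z$ for every $v$, and finite if $k(z|\cdot)$ is real analytic on $I$ for every $z$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The first claim follows from Theorems~\ref{thm:eq}(b) and~\ref{thm:tail}. The correspondence $\A$ has a closed graph and nonempty compact values. By the measurable maximum theorem \citep[Theorem~18.19]{AB2006}, it has a Borel selection that maximizes the continuous function $E[\,|S-D^{b(v)}|\;|\,v]$ over $S\in\A(v)$. On $\Gamma$ this selection differs from $D^{b(v)}$, the only debt with price $P(v)$. Apply Theorem~\ref{thm:eq}(a).

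(b) With $z_1=b(v_H)$, the function $\gamma(v)=\log\big[k(z_1+1|v)/k(z_1|v)\big]$ is $C^1$ and, by the SMLRP, strictly increasing. Its derivative vanishes on $\Gamma$. So $\Gamma$ lies in the closed set $\{\gamma'=0\}$, which has empty interior. Almost every type in the open dense complement offers $D^{b(v)}$, and both claims follow.

(c) In the first case $\zeta\equiv\infty$. In the second, $\gamma'$ is analytic and not identically zero.
\end{proof}

\begin{remark}[Tie-breaking works against debt]
Consider the equilibrium in which everyone offers debt, a type $v\in\Gamma$, and the security $S^t$ in the proof of Theorem~\ref{thm:tail}. The strict inequalities there make $v$ the only minimizer of $B(S^t,\cdot)$. So D1 \emph{forces} the belief $v$, and offering $S^t$ yields exactly $U(v)$. The retained payoffs $Y=Z-D(Z)$ and $Y^t=Z-S^t(Z)$ have equal means, and
\[
\operatorname{Var}(Y|v)-\operatorname{Var}(Y^t|v)=E\big[(S^t-D)(Y+Y^t)\,\big|\,v\big]>0,
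\]
because $S^t-D$ has mean zero and crosses zero once from below, while $Y+Y^t$ is non-decreasing, and strictly increasing above $b(v)$. A bidder in $\Gamma$ who resolves indifference in favour of lower variance therefore abandons debt.
\end{remark}

\section{How far the prediction can fail}

By Corollary~\ref{cor:exact}(b), the types that can avoid debt lie in a closed nowhere dense set. We now show that any such set can be realized, and that on it the freedom of design can be almost complete. We use the standard fact that every closed subset of $I$ is the zero set of a non-negative $C^\infty$ function.

\subsection{Every design can be offered}

\begin{theorem}\label{thm:example}
Fix $n$, $X$, $I$ and $F$ as in Section~\ref{sec:def}, a number $a\in(0,v_L)$, and a nonempty closed nowhere dense set $K\subset I$. There is a $C^\infty$ density $k$ that makes the model regular, with $\partial^2_{zv}\log k>0$ whenever $v\notin K$, such that for $v>v_L$
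\[
\A(v)=\begin{cases}
\{D^{b(v)}\}, & v\notin K,\\[0.5ex]
\{S:\ ES(v)=P(v)\text{ and }S(z)=z\text{ on }[0,a]\}, & v\in K.
\end{cases}
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the density.} Let $M=2(v_H+X)$. Take a $C^\infty$ function $\chi\ge0$ with zero set $K$ such that
\begin{equation}\label{eq:chi}
\chi(w)\le\frac XM\,|G(v)-G(w)|\qquad\text{for all }w\in I,\ v\in K .
\end{equation}
To obtain one, let $\chi_0\ge0$ be smooth with zero set $K$. For $v\in K$, $\chi_0(w)$ is at most a constant times $|v-w|$. On the other hand, $|G(v)-G(w)|\ge|F(v)-F(w)|^{n-1}$ is at least a positive constant times $|v-w|^{n-1}$. So a small multiple of $\chi_0^{\,n-1}$ will do. Note that $\chi<\frac12$.

Let $\ell$ be the density proportional to $\exp\big(-z/M-1/(a-z)\big)$ on $[0,a)$ and zero elsewhere, and let $\bar z<a$ be its mean. Put
\[
m(v)=M+\int_{v_L}^v\chi,\qquad g(z|v)=\frac{e^{-z/m(v)}}{m(v)},\qquad\theta(v)=\frac{v+X-\bar z}{m(v)-\bar z}\in\big(0,\tfrac12\big),
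\]
and
\[
k(z|v)=\theta(v)\,g(z|v)+\big(1-\theta(v)\big)\,\ell(z).
\]
The project succeeds with probability $\theta$, and then has an exponential payoff; otherwise it yields less than $a$. The density is positive and $C^\infty$. It satisfies (A1), because $k$, $k_v$ and $k_{vv}$ are bounded by a multiple of $(1+z)^2e^{-z/m(v_H)}$, and it satisfies (A2) by the choice of $\theta$. Moreover,
\begin{equation}\label{eq:theta}
\frac{\theta'}{\theta}=\frac{1-\theta\chi}{v+X-\bar z}>\frac1M>\frac{\chi}{m}.
\end{equation}

\emph{Step 2: likelihood ratios.} Let $\omega=\theta g/k$. Since $m\ge M$, the ratio $\ell/g$ is non-increasing in $z$. So $\omega$ is positive and non-decreasing in $z$, less than $1$ on $[0,a)$, and equal to $1$ on $[a,\infty)$. The score is
\[
q(z,v)=-\frac{\theta'}{1-\theta}+\omega\,\Big[\frac{\theta'}{\theta}+\frac{\theta'}{1-\theta}+\frac{\chi\,(z-m)}{m^2}\Big],
\]
and the bracket is positive by \eqref{eq:theta}. For $v\notin K$ we get $q_z\ge\omega\chi/m^2>0$. For $v\in K$ the bracket does not depend on $z$, so $q$ is non-decreasing and $\zeta(v)=a$. The complement of $K$ is open and dense. Hence, for $w<v$, the function $\log[k(z|v)/k(z|w)]=\int_w^vq(z,u)\,du$ is strictly increasing in $z$, which is (A3).

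Since $b>v_L>a$, we have $\Gamma=K\setminus\{v_L\}$. Theorem~\ref{thm:tail} gives the formula for $v\notin K$, and the inclusion ``$\subset$'' for $v\in K$.

\emph{Step 3: a monotone quantity.} Fix $v\in\Gamma$. We claim that
\[
\Phi(w)=\frac{U(w)+X\,G(v)}{\theta(w)}
\]
is non-increasing on $[v_L,v]$. For $d>a$ we have $\pi(d,w)+X=\theta(w)\,m(w)\,e^{-d/m(w)}$. Evaluating all functions at $w\in(v_L,v)$, and using $(1+x)e^{-x}\le1$,
\[
U'=G\Big[\theta'm\,e^{-b/m}+\theta\chi\Big(1+\frac bm\Big)e^{-b/m}\Big]\le\frac{\theta'}{\theta}\,(U+XG)+\chi .
\]
Therefore, by \eqref{eq:theta} and \eqref{eq:chi},
\[
\theta\,\Phi'=U'-\frac{\theta'}{\theta}\big(U+X\,G(v)\big)\le\chi(w)-\frac XM\big(G(v)-G(w)\big)\le0 .
\]

\emph{Step 4: no imitation.} Let $S$ satisfy $ES(v)=P(v)$ and $S(z)=z$ on $[0,a]$. For $w\ge v$, Lemma~\ref{lem:cross}(b) gives $G(v)\pi(S,w)\le G(v)\pi(b(v),w)\le U(w)$.

Now let $w<v$. The function $z-S(z)$ is non-decreasing and vanishes on the support of $\ell$, and $m(w)\le m(v)$. So
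\[
\frac{\pi(S,w)+X}{\theta(w)}=\int(z-S)\,g(z|w)\,dz\le\int(z-S)\,g(z|v)\,dz=\frac{\pi(S,v)+X}{\theta(v)} .
\]
Multiplying by $G(v)\theta(w)$ and using Step~3,
\[
G(v)\,\pi(S,w)+X\,G(v)\le\theta(w)\,\Phi(v)\le\theta(w)\,\Phi(w)=U(w)+X\,G(v).
\]
Hence $S\in\A(v)$.
\end{proof}

On $K$, the only restriction besides the price is that the seller receive the first $a$ units of the payoff, and $a$ is as small as we like.

\begin{corollary}\label{cor:any}
Fix $n$, $X$, $I$, $F$ and $\varepsilon>0$. There are a $C^\infty$ density that makes the model regular and a set $K$, containing the highest of the $n$ types with probability above $1-\varepsilon$, with the following property. For every Borel family of securities $(T_v)_{v\in K}$ with $ET_v(v)=P(v)$, there is a D1 equilibrium in which the highest type wins and
\[
E\big[\,|S_v(Z)-T_v(Z)|\ \big|\ v\big]\le\varepsilon\qquad\text{for every }v\in K .
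\]
\end{corollary}

\begin{proof}
Remove from $I$ small open neighbourhoods of $v_L$ and of the rational points, with total probability less than $\min\{\varepsilon,1\}$ under the continuous distribution $F^n$. Let $K$ be the remainder, and apply Theorem~\ref{thm:example} with $a\le\varepsilon/2$.

For $v\in K$ consider the security $\min\{z,\,a+\lambda T_v(z)\}$. Its price is below $a<P(v)$ at $\lambda=0$ and at least $P(v)$ at $\lambda=1$. Let $S_v$ correspond to the smallest $\lambda$ that gives the price $P(v)$. Then $S_v\in\A(v)$ and $S_v\le T_v+a$. As the prices agree,
\[
E[\,|S_v-T_v|\;|\,v]=2E[(S_v-T_v)^+|\,v]\le2a .
\]
Assign debt to the other types and apply Theorem~\ref{thm:eq}(a).
\end{proof}

\begin{example}[Call options and equity]
For $v\in\Gamma$, the set $\A(v)$ of Theorem~\ref{thm:example} contains
\[
\min\{z,a\}+(z-\kappa)^+\qquad\text{and}\qquad\min\{z,\,a+\lambda z\}
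\]
for suitable $\kappa>a$ and $\lambda\in(0,1)$. These are a call option and a share of equity, each accompanied by a negligible senior claim. So the winner can be almost certain to offer nearly the steepest security, where DKS predict the flattest.

The designs do not merge as $\varepsilon\to0$. A call option with price $P(v)\le v$ has strike at least $X$, while $b(v)>v_L$. The option and the debt thus differ by $z$ on $[0,\min\{X,v_L\}]$. Since $M\le m\le2M$ and $\theta\ge X/2M$, their distance in mean is bounded below by a positive constant independent of $a$ and $K$.
\end{example}

\subsection{The failure is dense}

The density of Theorem~\ref{thm:example} is special. If one asks only that the bids differ from debt, possibly by little, examples can be found next to any model.

\begin{theorem}\label{thm:dense}
Let $(F_0,k_0)$ be a regular model, with type and payoff $(V_0,Z_0)$, and let $\varepsilon>0$. There is a regular model $(F,k)$, with the same $n$, $X$ and $v_L$, such that:
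\begin{enumerate}
\item[(a)] its type and payoff $(V,Z)$ can be coupled with $(V_0,Z_0)$ so that $|V-V_0|\le\varepsilon$ and $\Pr(Z\ne Z_0)\le\varepsilon$;
\item[(b)] it has a D1 equilibrium in which the winner offers debt with probability less than $\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a closed nowhere dense $K\subset(v_L,v_H]$ with probability above $1-\varepsilon$ under $F_0^n$, and let $\eta\in(0,1)$.

\emph{Step 1: a change of parameter.} There is a $C^\infty$ increasing bijection $\tau:I\to I$ with $\{\tau'=0\}=K$ and $|\tau(u)-u|\le\eta$. To see this, divide $I$ into cells of length at most $\eta$, and take a smooth $\chi_0$ with values in $[0,1)$ and zero set $K$. Add to $\chi_0$, in the interior of each cell, a non-negative smooth bump supported outside $K$, scaled so that the integral of the sum over the cell equals its length. Let $\tau'$ be this sum, and $\tau(v_L)=v_L$.

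\emph{Step 2: the density.} Let $\phi$ be smooth, non-decreasing and non-constant on $[0,\infty)$, and constant on $[v_L,\infty)$. Put
\[
\tilde k(z|u)=\frac{1}{N(u)}\,k_0\big(z\,|\,\tau(u)\big)\,e^{\eta(u-v_L)\phi(z)},
\]
where $N(u)$ normalizes. Since $\phi$ is bounded, $\tilde k$ satisfies (A1). Since $\tau$ is strictly increasing and $\phi$ is non-decreasing, it satisfies (A3). Its score is
\[
\tau'(u)\,q_0\big(z,\tau(u)\big)+\eta\,\phi(z)-N'(u)/N(u),
\]
where $q_0$ is the score of $k_0$. This function of $z$ is non-decreasing and non-constant for every $u$, and is constant on $[v_L,\infty)$ for $u\in K$.

Hence $y(u)=\int z\,\tilde k(z|u)\,dz-X$ is $C^2$, with $y'>0$ and $y(v_L)=v_L$. Define $V=y(V_0)$ and $k(z|y(u))=\tilde k(z|u)$. This model is regular. For $v\in y(K)$ we have $\zeta(v)\le v_L<b(v)$, so $y(K)\subset\Gamma$. The equilibrium of Corollary~\ref{cor:exact}(a), in which the highest type wins, proves (b).

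\emph{Step 3: closeness.} By (A1) for $k_0$ and the bound on $|\tau(u)-u|$,
\[
\sup_u\int(1+z)\,\big|\tilde k(z|u)-k_0(z|u)\big|\,dz=O(\eta).
\]
So $\sup_u|y(u)-u|=O(\eta)$, and the conditional distributions of $Z$ and $Z_0$ given $V_0$ are within $O(\eta)$ in total variation. For small $\eta$, a maximal coupling given $V_0$ proves (a).
\end{proof}

\section{Concluding remarks}

The replacement of scores by likelihood ratios reaches its limit inside Proposition~5 of DKS. In regular models, the statement about payoffs holds under the SMLRP. The statement about strategies holds exactly when almost no type has a score that is flat from some point below its face value. In each model and each equilibrium the winner offers debt with positive probability, but the infimum of that probability is zero in every neighbourhood of every model. Anyone who wants the prediction must therefore assume more than the SMLRP: a strictly increasing score, analyticity in the type, or continuity of strategies will each do. Whether similar equilibria arise with common values, as in \citet{Yuan2026}, is a question we leave open.

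\end{document}
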